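# Necessary and sufficient conditions for strong consistency of a deconvolution estimator of a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the frequency cut-off of the direct inversion estimator of a distribution function may grow without destroying strong consistency. For a known error density that is supersmooth, or ordinary smooth of order $\alpha>1$, we give one series criterion for almost sure convergence at continuity points and another for almost sure uniform convergence to a continuous target. For $0<\alpha<1$, a third criterion gives uniform strong consistency for all continuous targets. Sufficiency needs no moment assumption and no further smoothness of the target, and it covers data-driven cut-offs. The criteria are also necessary (the pointwise one wherever a fixed translate of the observation density is positive) under a phase condition that symmetric and Gamma errors satisfy.

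**Keywords** Cumulative distribution function, Deconvolution, Strong consistency, Uniform convergence, Series criterion.

**AMS 2010 subject classifications** 62G05, 62G20, 60F15.

## 1. Introduction

Suppose that a quantity $X$ can be recorded only through
$$Y=X+\varepsilon, \tag{1}$$
where the error $\varepsilon$ is independent of $X$ and has a known density whose characteristic function $\phi_\varepsilon$ has no real zeros. Given independent copies $Y_1,Y_2,\dots$ of $Y$, we wish to recover $F_X(x):=\mathbb P(X\le x)$. The Gil-Pelaez inversion formula suggests the estimator
$$\widehat F_{X;T}(x):=\frac12-\frac1{\pi n}\sum_{j=1}^n\int_0^T\frac1t\,\Im\Big\{\frac{e^{it(Y_j-x)}}{\phi_\varepsilon(t)}\Big\}dt, \tag{2}$$
where $T$ is a cut-off and the integral is improper at $0$. Following Fan [8], the error is called ordinary smooth if $|\phi_\varepsilon(t)|$ decays like $|t|^{-\alpha}$, and supersmooth if it decays like $e^{-d|t|^\beta}$.

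Mean squared error rates for this problem were obtained by Fan [8] and Hall and Lahiri [10]. Dattner et al. [3] and Dattner and Reiser [4] proved that (2) is rate optimal over Sobolev classes. For integrated kernel estimators and regular targets, Söhl and Trabs [17] proved a uniform central limit theorem when $\alpha<1/2$, and Benjrada et al. [1] proved uniform convergence in probability. Mynbaev et al. [14] recently showed that a related estimator converges in probability at the continuity points of an arbitrary $F_X$. In our notation they require $T^{2\alpha}=o(n)$, or $2dT^\beta\le\ln n$.

The closest work is that of Trang and Phuong [18]. They proved that (2) converges almost surely at each fixed point in two cases:

- $\alpha>1$ and $T$ is proportional to $n^a$ with $0<a<1/(4\alpha-1)$;
- the error is supersmooth and $T=(b\ln n)^{1/\beta}$ with $0<b<1/(6d)$.

They assumed that $X$ has a density, that $|\phi_X(t)|/t$ is integrable at infinity, and that $1-|\phi_\varepsilon(t)|$ is bounded by a power of $|t|$ near $0$.

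Sharper fixed-point exponential bounds, like those in [3], already allow larger values of $a$ and $b$. Our aim is to identify exactly the sequences of cut-offs for which strong consistency holds, both pointwise and uniformly on $\mathbb R$. We also remove the three side assumptions of [18] and treat $0<\alpha<1$, where the criterion takes a different form. The converse statements need a condition on the phase of $\phi_\varepsilon$, and $\alpha=1$ is covered only when $Y$ has a bounded continuous density. We know of no earlier characterization of this kind in model (1).

Our criteria are modelled on Prokhorov's criterion for the strong law of large numbers [16]. For kernel density estimation without measurement error, necessary and sufficient bandwidth conditions go back to Deheuvels [5], and uniformity in the bandwidth is due to Einmahl and Mason [7]. The change of regime at $\beta=1$ was found for limit distributions by van Es and Uh [19].

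## 2. The main results

We write $\phi_U$ for the characteristic function of a random variable $U$ and $f_Y$ for the density of $Y$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the sample size or the cut-off. The error satisfies one of the following assumptions.

**(B1)** For some $c_1,c_2,\alpha>0$ and all $t$, $\ c_1(1+|t|)^{-\alpha}\le|\phi_\varepsilon(t)|\le c_2(1+|t|)^{-\alpha}$.

**(B2)** For some $d_1,d_2,d,\beta>0$ and all $t$, $\ d_1e^{-d|t|^\beta}\le|\phi_\varepsilon(t)|\le d_2e^{-d|t|^\beta}$.

Define
$$g(T):=\begin{cases}T^\alpha&\text{under (B1)},\\ T^{-\beta}e^{dT^\beta}&\text{under (B2)},\end{cases}\qquad w(T):=\begin{cases}T&\text{under (B1)},\\ T^{\max(1-\beta,0)}&\text{under (B2)},\end{cases}$$
and $v:=\max(g^2/w,\,g)$. We often omit the argument $T$. For large $T$, we have $v=g$ if $\alpha<1$, and $w\le g\le v=g^2/w$ in all other cases. The converse statements use one more assumption.

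**(B3)** There are $\mu\in\mathbb R$ and $\delta\in(0,1)$ such that, for every large $T$ and some $\vartheta_T\in\mathbb R$,
$$\Re\{e^{-i(\mu t+\vartheta_T)}\phi_\varepsilon(t)\}\ge\delta|\phi_\varepsilon(t)|\quad\text{for all }t\in[T-\delta w(T),T].$$

If $\varepsilon$ is symmetric about $\mu$, then $e^{-i\mu t}\phi_\varepsilon(t)>0$ and (B3) holds. It also holds, with $\mu=0$, if $|\phi_\varepsilon'(t)/\phi_\varepsilon(t)|\le C/w(t)$ for large $t$. This covers all Gamma laws and all stable laws of index less than one.

Let $T_n\to\infty$ be a deterministic sequence with $T_n\geq2$. It need not be monotone. Put
$$\tau_k:=\max\{T_n:2^k\le n<2^{k+1}\},\qquad \lambda_k:=2^k/v(\tau_k).$$
The three criteria are
$$\sum_k e^{-\eta\lambda_k}<\infty\quad\text{for every }\eta>0, \tag{P}$$
$$\sum_k w(\tau_k)\,e^{-\eta\lambda_k}<\infty\quad\text{for every }\eta>0, \tag{U}$$
$$\sum_k e^{-\eta\lambda_k}<\infty\quad\text{for some }\eta>0. \tag{W}$$

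**Theorem 1**
Assume (B1) with $\alpha>1$, or (B2). Then $f_Y$ has a bounded continuous version, and the following statements hold.

(a) Let $x$ be a continuity point of $F_X$. If (P) holds, then $\widehat F_{X;T_n}(x)\to F_X(x)$ almost surely. Conversely, if (B3) holds, $f_Y(x+\mu)>0$ and (P) fails, then
$$\limsup_{n\to\infty}|\widehat F_{X;T_n}(x)-F_X(x)|>0\quad\text{almost surely}. \tag{3}$$

(b) Let $F_X$ be continuous. If (U) holds, then
$$\sup_{x\in\mathbb R}|\widehat F_{X;T_n}(x)-F_X(x)|\to0\quad\text{almost surely}. \tag{4}$$
Conversely, under (B3), the convergence (4) implies (U).

(c) Under (B1) with $\alpha=1$ and $f_Y$ bounded and continuous, (a) and (b) remain true, with the converse in (a) restricted to $T_n=o(n)$.

**Theorem 2**
Assume (B1) with $0<\alpha<1$.

(a) If (W) holds, then (4) holds for every continuous $F_X$.

(b) If (B3) holds and (W) fails, then (4) fails for some $X$ having a density. If also $T_n^\alpha=o(n)$, then for any given $x$ this density can be chosen so that (3) holds.

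The proofs show that all the sufficiency statements remain true when $T_n$ is replaced in the estimator by a random cut-off $\widehat T_n$, provided that almost surely $\widehat T_n\to\infty$ and $\widehat T_n\le T_n$ for large $n$. The criteria can be made explicit.

**Proposition 1**
Put $\rho_n:=v(T_n)(\ln\ln n)/n$.

(a) Condition (P) holds if $\rho_n\to0$ and fails if $\liminf\rho_n>0$. Condition (W) holds if $\rho_n=O(1)$ and fails if $\rho_n\to\infty$.

(b) Under (B1) with $\alpha\ge1$, (U) is equivalent to $T_n^{2\alpha-1}\ln n=o(n)$. Under (B2), it is equivalent to $\rho_n\to0$ if $\beta<1$, and to (P) if $\beta\ge1$.

The proofs rest on seven lemmas. Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $t>0$ and bounded intervals $I\subset[0,\infty)$, set
$$m(t):=\frac{1-\chi(t)}{\pi t\phi_\varepsilon(t)},\qquad h_I(u):=\int_Ie^{itu}m(t)\,dt,\qquad H_T:=\Im h_{[0,T]},$$
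$$Z_n(I,x):=\sum_{j=1}^n\{h_I(Y_j-x)-\mathbb Eh_I(Y-x)\},\qquad \sigma_I^2(x):=\mathbb E|h_I(Y-x)|^2,$$
$$Z^*(N,T,x):=\max_{n\le N}\sup_{S\le T}|Z_n([0,S],x)|,\qquad Z^*(N,T):=\sup_xZ^*(N,T,x).$$
The function $m$ is continuous and vanishes on $(0,1]$. On $[2,\infty)$, $|m(t)|$ has exact order $t^{\alpha-1}$ under (B1) and $t^{-1}e^{dt^\beta}$ under (B2). Integration and l'Hospital's rule give, for large $T$,
$$\|H_T\|_\infty\le\int_0^T|m|\le C_0g,\qquad\text{and}\qquad\int_0^T|m|^2\le Cv\ \text{ if }\alpha\ge1\text{ or }\beta\le1. \tag{5}$$
The constant $C_0$ is fixed from now on.

**Lemma 1**
The integral in (2) exists, and for $T\ge2$ and all $x$,
$$\Big|\widehat F_{X;T}(x)-F_X(x)+\frac1n\Im Z_n([0,T],x)\Big|\le C\big\{\Delta_n+\mathbb P(|X-x|\le T^{-1/2})+T^{-1/2}\big\}.$$
Here $\Delta_n$ is the uniform distance between the empirical and the true distribution function of $Y$.

*Proof.* Wiener's lemma [11, Chapter VIII] states that a compactly supported Fourier transform of an $L^1$ function, divided by a zero-free one, is again the transform of an $L^1$ function. Hence $\chi(t/2)/\phi_\varepsilon(t)=\int e^{ity}p(y)dy$ with $p\in L^1(\mathbb R)$, and $p$ is real by Hermitian symmetry. For $0<s<1$,
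$$\int_s^2\frac{\chi(t)}{\pi t}\Im\Big\{\frac{e^{itu}}{\phi_\varepsilon(t)}\Big\}dt=\int p(y)\int_s^2\frac{\chi(t)\sin(t(u+y))}{\pi t}\,dt\,dy.$$
The inner integral is uniformly bounded, because $\mathrm{Si}(u):=\int_0^ut^{-1}\sin t\,dt$ is bounded. As $s\to0$, the expression therefore converges boundedly to
$$B(u):=\int p(y)\Psi(u+y)dy,\qquad\text{where }\Psi(u):=\int_0^2\frac{\chi(t)\sin(tu)}{\pi t}dt.$$
Thus $\widehat F_{X;T}(x)=\frac12-\frac1n\sum_j(B+H_T)(Y_j-x)$. Since $\Psi'$ is a Schwartz function, $B'\in L^1(\mathbb R)$. Integration by parts bounds the centred average of the $B(Y_j-x)$ by $\|B'\|_1\Delta_n$.

Bounded convergence and Fubini's theorem also give $\mathbb E\widehat F_{X;T}(x)=\mathbb E\{\frac12-\frac1\pi\mathrm{Si}(T(X-x))\}$. It remains to use $|\frac12-\frac1\pi\mathrm{Si}(u)-\mathbf 1_{\{u\le0\}}|\le C/(1+|u|)$. □

By the Glivenko–Cantelli theorem, the bound in Lemma 1 tends to zero almost surely as $n,T\to\infty$ at each continuity point. It does so uniformly in $x$ if $F_X$ is continuous. Only $Z_n$ remains to be studied.

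**Lemma 2**
Let $\mathcal P_0=\{[0,T]\}$, and let $\mathcal P_{l+1}$ be obtained by cutting each interval of $\mathcal P_l$ in two. Suppose that $b,\sigma>0$ satisfy, for all $l$, $I\in\mathcal P_l$ and $x$,
$$2\int_I|m|\le2^{-l}b,\qquad s_I(x):=2^l\sigma_I^2(x)/\sigma^2\le1.$$
Then, for $0<z\le N\sigma^2/b^2$,
$$\mathbb P\big(Z^*(N,T,x)>80\sigma\sqrt{Nz}\big)\le4\sum_{l\ge0}\sum_{I\in\mathcal P_l}\big(s_I(x)/e\big)^{2^{l/2}z}, \tag{6}$$
$$\mathbb P\big(Z^*(N,T)>80\sigma\sqrt{Nz}\big)\le4T\sum_{l\ge0}\sum_{I\in\mathcal P_l}\int_{\mathbb R}\big(s_I(x)/e\big)^{2^{l/2}z}dx. \tag{7}$$

*Proof.* Let $U_j$ be i.i.d. centred real variables with $|U_j|\le b'$ and variance at most $V$. Bennett's inequality [2, Chapter 2], in the maximal form given by Doob's inequality, implies
$$\mathbb P\Big(\max_{n\le N}\Big|\sum_{j\le n}U_j\Big|\ge r\Big)\le2\Big(1+\frac{b'r}{NV}\Big)^{-r/(2b')}.$$
Put $b_l=2^{-l}b$, $\sigma_l^2=2^{-l}\sigma^2$, $r_l=3\cdot2^{-l/4}\sigma\sqrt{Nz}$ and $a=b_lr_l/(N\sigma_l^2)$. The restriction on $z$ gives $a\le3$, so
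$$\frac{r_l}{2b_l}\cdot\frac a{1+a}=\frac{r_l^2}{2N\sigma_l^2(1+a)}\ge2^{l/2}z.$$
For $0<s\le1$, the weighted arithmetic-geometric mean inequality gives
$$1+a/s\ge(1+a)s^{-a/(1+a)}\ge(e/s)^{a/(1+a)}.$$
Treating real and imaginary parts separately, we obtain for $I\in\mathcal P_l$
$$\mathbb P\Big(\max_{n\le N}|Z_n(I,x)|\ge2r_l\Big)\le4\big(s_I(x)/e\big)^{2^{l/2}z}. \tag{8}$$

The function $Z_n(I,\cdot)$ vanishes at infinity and has spectrum in $[-T,T]$. By Bernstein's inequality $\|Z_n'\|_\infty\le T\|Z_n\|_\infty$, its modulus is at least half its maximum on some interval of length $1/T$. Fubini's theorem then yields
$$\mathbb P\Big(\max_{n\le N}\sup_x|Z_n(I,x)|\ge4r_l\Big)\le T\int\mathbb P\Big(\max_{n\le N}|Z_n(I,x)|\ge2r_l\Big)dx. \tag{9}$$

Up to a set on which $|m|$ has integral zero, every $[0,S]\subset[0,T]$ is a disjoint union of at most one interval from each $\mathcal P_l$. Since $\sum_l4r_l<80\sigma\sqrt{Nz}$, summing (8) and (9) proves the lemma. □

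The factor $s_I(x)$ in (7) allows integration over the whole line with no tail assumption on $Y$.

**Lemma 3**
There are $c,C>0$ such that the following hold for large $T$ and $1\le z\le cNv/g^2$.

(a) Under (B2), or under (B1) with $\alpha\ge1$ and $f_Y$ bounded,
$$\mathbb P\big(Z^*(N,T,x)>C\sqrt{Nvz}\big)\le Ce^{-z},\qquad \mathbb P\big(Z^*(N,T)>C\sqrt{Nvz}\big)\le Cw^Ce^{-z}.$$

(b) Assume (B1) with $\alpha<1$, and let $F_X$ be continuous. There is $q$ such that, for each $A>0$ and suitable $C_A,T_A$,
$$\mathbb P\big(Z^*(N,T)>C\sqrt{Nvz}\big)\le C_Ae^{-Az}\quad\text{whenever }T\ge T_A\text{ and }z\ge2q.$$

*Proof.* (a) First let $\alpha\ge1$ or $\beta\le1$. Let $\mathcal P_l$ consist of $2^l$ intervals of equal mass for the measure $(|m|/g+|m|^2/v)dt$. By Plancherel's theorem,
$$\sigma_I^2(x)\le2\pi\|f_Y\|_\infty\int_I|m|^2,\qquad\int\sigma_I^2(x)dx=2\pi\int_I|m|^2. \tag{10}$$
In view of (5), Lemma 2 applies with $b=Cg$ and $\sigma^2=Cv$, and $\int s_I\le C$. Since $\sum_l2^le^{-2^{l/2}z}\le Ce^{-z}$, the right sides of (6) and (7) are at most $Ce^{-z}$ and $CTe^{-z}$. This proves (a) for $\alpha\ge1$ and for $\beta<1$, because in these cases $T$ is a power of $w$.

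Now let $\beta\ge1$, so that $v=g^2$. Put $D(t):=\max_{n\le N}|\sum_{j\le n}(e^{itY_j}-\phi_Y(t))|$. The maximal form of Hoeffding's inequality gives $\mathbb P(D(t)\ge r)\le4e^{-r^2/(4N)}$, and hence $\mathbb Ee^{D(t)^2/(8N)}\le5$. As $Z^*(N,T)\le\int_0^TD|m|$, Jensen's inequality and (5) give
$$\mathbb E\exp\big\{Z^*(N,T)^2/(8NC_0^2g^2)\big\}\le5.$$
Markov's inequality now gives both bounds.

(b) Let $\mathcal P_l$ consist of $2^l$ intervals of equal mass for $t^{\alpha-1}dt$. We have
$$\sigma_I^2(x)=\int_I\int_Im(t)\overline{m(s)}\,\phi_Y(t-s)e^{-i(t-s)x}ds\,dt. \tag{11}$$
Use $|m(t)|\le Ct^{\alpha-1}$ and $|\phi_Y(u)|\le C|u|^{-\alpha}|\phi_X(u)|$, and substitute $s=t(1-u)$ on $\{s<t\}$. This gives
$$\sigma_I^2(x)\le C\int_It^{\alpha-1}\psi(t)dt,\qquad\psi(t):=\int_0^1(1-u)^{\alpha-1}u^{-\alpha}|\phi_X(tu)|du. \tag{12}$$
The function $\psi$ is bounded, so Lemma 2 applies with $b=\sigma^2=Cg$.

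Since $X$ has no atoms, Wiener's theorem [11, Chapter VI] gives $\int_0^1|\phi_X(tu)|^2du\to0$ as $t\to\infty$. Hence $\psi(t)\to0$, by dominated convergence in measure. Therefore
$$s_I(x)\le\min(1,2^l\epsilon_T)\quad\text{for }I\in\mathcal P_l,\qquad\text{where }\epsilon_T\to0\text{ as }T\to\infty. \tag{13}$$

Next fix $0<\theta<\min(\alpha,1-\alpha)$ and put $q=2/\theta$. By (11), $\sigma_I^2$ is the Fourier transform of a function supported in $[-T,T]$ whose modulus at $u$ is at most
$$C|u|^{-\alpha}\int_0^Ts^{\alpha-1}(s+|u|)^{\alpha-1}ds\le CT^{\alpha-\theta}|u|^{\theta-1}.$$
Here we used $(s+|u|)^{\alpha-1}\le s^{-\theta}|u|^{\alpha-1+\theta}$. The exponent $q'$ conjugate to $q$ satisfies $(1-\theta)q'<1$. The Hausdorff–Young inequality thus gives $\|\sigma_I^2\|_q\le CT^{\alpha-1/q}$, so that $T\int s_I^q\le C2^{lq}$. For $z\ge2q$, the right side of (7) is therefore at most
$$C\sum_{l\ge0}2^{l(q+1)}\big\{e^{-1}\min(1,2^l\epsilon_T)^{1/2}\big\}^{2^{l/2}z}. \tag{14}$$
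The terms with $2^{l/2}\ge A$ sum to at most $C_Ae^{-Az}$. For the finitely many other $l$, we have $2^l\epsilon_T\le e^{-2A}$ once $T$ is large, which gives the same bound. □

We turn to lower bounds. Our assumptions give no asymptotic formula for $H_T$, so we use analyticity to show that it is large on a sizeable set.

**Lemma 4**
Assume (B3) together with (B1) or (B2). The following hold for large $T$, uniformly over real $a$ with $|a|\le C_0g$.

(a) For each $\rho\in(0,1]$ there is $c>0$ such that $|H_T(\mu+u)-a|\ge cg$ on at least half, in measure, of $[0,\rho/w]$.

(b) For each $\gamma>0$ there are $c,R,s_0>0$ such that, for all $s\ge s_0$, we have $|H_T(\mu+u)-a|\ge cgs^{-1-\gamma}$ on a subset of $[-Rs/w,Rs/w]$ of measure at least $cs/w$.

*Proof.* Put $\tilde m(t)=e^{i\mu t}m(t)$. The function $H_T$ has the entire extension
$$H_T(\mu+z)=\frac1{2i}\int_0^T\big\{\tilde m(t)e^{itz}-\overline{\tilde m(t)}e^{-itz}\big\}dt. \tag{15}$$
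Hence $G(z):=e^{-iTz}(H_T(\mu+z)-a)$ is bounded by $2C_0g$ in the half-plane $\Im z\le0$.

By (B3), $\Re\{e^{i\vartheta_T}\tilde m\}\ge\delta|m|$ on $[T-\delta w,T]$. Separating these frequencies from all the others, we get for $s\ge2/\delta$
$$|G(-is/w)|\ge\frac\delta{2e}\int_{T-w/s}^T|m|\;-\;2C_0ge^{-\delta s}.$$
Under (B1), $|m|\ge cg/w$ on $[T/2,T]$. Under (B2), $|m|\ge cgT^{\beta-1}$ on $[T-T^{1-\beta},T]$, and $w\ge T^{1-\beta}$. In both cases the integral is at least $cg/s$. So there is a constant $s_0$ such that $|G(-is/w)|\ge cg/s$ for all $s\ge s_0$.

Let $P_y$ be the probability measure with density $y/\{\pi(u^2+y^2)\}$. A bounded analytic function in the lower half-plane satisfies $\ln|G(-iy)|\le\int\ln|G|\,dP_y$ [9, Chapter II]. Consequently,
$$U(u):=\ln\frac{2C_0g}{|H_T(\mu+u)-a|}\ge0\quad\text{satisfies}\quad\int U\,dP_{s/w}\le\ln(Cs)\quad\text{for }s\ge s_0.$$

For (a), the density of $P_{s_0/w}$ is at least $cw$ on $[0,1/w]$. The mean of $U$ over $[0,\rho/w]$ is therefore at most $C/\rho$, and Markov's inequality applies.

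For (b), Markov's inequality gives $P_{s/w}\{U\le(1+\gamma)\ln(Cs)\}\ge\gamma/(1+\gamma)$. The measure $P_{s/w}$ has density at most $w/s$ and mass at most $1/R$ outside $[-Rs/w,Rs/w]$. Take $R=2(1+\gamma)/\gamma$. □

Below, primes on the $Y$'s denote independent copies. We use Lévy's inequalities [12, Proposition 2.3]: for independent symmetric vectors $V_1,\dots,V_N$ in a separable Banach space, with partial sums $S_n$, both $\mathbb P(\max_n\|S_n\|\ge r)$ and $\mathbb P(\max_n\|V_n\|\ge r)$ are at most $2\mathbb P(\|S_N\|\ge r)$. The next proof also uses the familiar device of applying the Paley–Zygmund inequality block by block, as in Montgomery-Smith [13].

**Lemma 5**
Let $L_1,\dots,L_M$ be real Borel functions, let $J_1,\dots,J_M$ be disjoint Borel sets, and let $b,p>0$ satisfy
$$\mathbb P\big(Y\in J_l,\ |L_l(Y)-L_l(Y')|\ge b\big)\ge p\quad\text{for all }l.$$
For positive integers $K,N$, define
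$$(r,Q):=\begin{cases}\big(\tfrac b4\sqrt{KNp},\ e^{-5K}\big)&\text{if }K\le Np,\\ \big(Kb,\ \{Np/(16K)\}^K\big)&\text{if }K>Np.\end{cases}$$
Then, for all real $a_1,\dots,a_M$,
$$\mathbb P\Big(\max_{l\le M}\Big|\sum_{j\le N}L_l(Y_j)-a_l\Big|\ge\frac r2\Big)\ge\frac{1-e^{-MQ}}8-e^{-N/6}.$$

*Proof.* Give $\mathbb R^M$ the maximum norm and write $L=(L_l)$ and $a=(a_l)$. Let $V_j=e_j(L(Y_j)-L(Y_j'))$, where the $e_j$ are independent random signs. Let $\nu$ be an independent Poisson variable with mean $N/2$, so that $\mathbb P(\nu>N)\le e^{-N/6}$. Let $J_0$ be the complement of $J_1\cup\dots\cup J_M$. The vectors
$$W_l:=\sum_{j\le\nu}V_j\mathbf 1_{\{Y_j\in J_l\}},\qquad 0\le l\le M,$$
are independent and symmetric.

For $l\ge1$, the $l$th coordinate of $W_l$ is distributed as the sum of $K$ independent copies of a compound Poisson variable $\xi$ with symmetric jumps. The number of jumps of $\xi$ of modulus at least $b$ is Poisson with mean $\Lambda\ge Np/(2K)$.

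If $K\le Np$, then $\Lambda\ge1/2$. By the Paley–Zygmund inequality, there are at least $\Lambda/2$ such jumps with probability at least $1/12$. Given the moduli of all jumps, the same inequality shows that $\xi$ is at least half their Euclidean norm with probability at least $3/32$. Hence $\mathbb P(\xi\ge r/K)\ge1/128>e^{-5}$.

If $K>Np$, there is at least one such jump with probability at least $Np/(4K)$. Given the moduli, this jump is positive and the other jumps have a nonnegative sum with probability at least $1/4$. Hence $\mathbb P(\xi\ge r/K)\ge Np/(16K)$.

In both cases $\mathbb P(\|W_l\|\ge r)\ge Q$. Lévy's inequalities give
$$1-e^{-MQ}\le\mathbb P\big(\max_l\|W_l\|\ge r\big)\le2\mathbb P\Big(\Big\|\sum_{j\le\nu}V_j\Big\|\ge r\Big)\le2e^{-N/6}+4\mathbb P\Big(\Big\|\sum_{j\le N}V_j\Big\|\ge r\Big).$$
The last sum is distributed as the difference of two independent copies of $\sum_{j\le N}L(Y_j)-a$. So the last probability is at most $2\mathbb P(\|\sum_{j\le N}L(Y_j)-a\|\ge r/2)$. □

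For each $k$, choose $n_k\in[2^k,2^{k+1})$ with $T_{n_k}=\tau_k$.

**Lemma 6**
Let $x$ be a continuity point of $F_X$. Suppose that, for each $k$ in a set $\mathcal K$, Lemma 5 applies with $M=1$, $J_1=\mathbb R$, $L_1=H_{\tau_k}(\cdot-x)$ and $N=2^{k-1}$, giving the pair $(r_k,Q_k)$. If $\inf_{\mathcal K}2^{-k}r_k>0$ and $\sum_{\mathcal K}Q_k=\infty$, then (3) holds.

*Proof.* Let $A_k:=\{|\Im Z_{n_k}([0,\tau_k],x)|\ge r_k/2\}$. Condition on all $Y_j$ with $j\notin(2^{k-1},2^k]$ and apply Lemma 5. This gives
$$\mathbb P(A_k\mid Y_1,\dots,Y_{2^{k-1}})\ge Q_k/16-\exp(-2^{k-1}/6).$$
These bounds have an infinite sum over the even or over the odd members of $\mathcal K$. Moreover, $A_j$ is determined by $Y_1,\dots,Y_{2^{k-1}}$ for $j\le k-2$. By the conditional Borel–Cantelli lemma [6, Chapter 4], almost surely infinitely many $A_k$ occur. Lemma 1 gives (3). □

**Lemma 7**
Assume (B1) and (B3), with either $\alpha<1$, or $\alpha=1$ and $f_Y$ bounded. If $F_X$ is continuous and (4) holds, then $T_n^\alpha=o(n)$.

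*Proof.* Let $T=T_n$ and $V_j=H_T(Y_j-\cdot)-H_T(Y_j'-\cdot)\in C_0(\mathbb R)$. By Lemma 4(a), $|H_T(u_T)|\ge cg$ for some $u_T$. By (10) or (12), $\sup_x\mathbb EH_T(Y-x)^2\le Cg$. Evaluate $V_1$ at $Y_1-u_T$ and apply Chebyshev's inequality given $Y_1$. This shows that $\mathbb P(\|V_1\|_\infty\ge cg/2)\to1$. By Lévy's inequality,
$$\mathbb P\big(\sup_x|\Im Z_n([0,T],x)|\ge cg/4\big)\ge\tfrac12\,\mathbb P\Big(\Big\|\sum_{j\le n}V_j\Big\|_\infty\ge cg/2\Big)\ge\tfrac14-o(1).$$
In view of Lemma 1, this is compatible with (4) only if $g(T_n)=o(n)$. □

*Proof of Theorem 1.* If $\alpha>1$ or (B2) holds, then $\phi_Y$ is integrable, so $f_Y$ is bounded and continuous.

**Sufficiency.** Each of (P) and (U) implies $\lambda_k\to\infty$. Fix a small $\kappa>0$ and apply Lemma 3(a) with
$$N=2^{k+1},\qquad T=\tau_k,\qquad z=\kappa\lambda_k. \tag{16}$$
This is allowed for large $k$ because $g\le v$, and we have $\sqrt{Nvz}=\sqrt{2\kappa}\,2^k$.

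Under (P), the first bound of Lemma 3(a) is summable in $k$. Under (U), we have $\ln w(\tau_k)=o(\lambda_k)$, so the second bound is summable too. As $\kappa$ is arbitrarily small, the Borel–Cantelli lemma gives $2^{-k}Z^*(2^{k+1},\tau_k,x)\to0$ under (P) and $2^{-k}Z^*(2^{k+1},\tau_k)\to0$ under (U), almost surely. Lemma 1 completes this part. Since $Z^*$ contains a supremum over all smaller cut-offs, the argument also covers $\widehat T_n$.

**The converse in (a).** Choose $\rho\in(0,1]$ such that $f_Y\ge c$ on $[x+\mu-\rho,x+\mu+\rho]$. Since (P) fails, $\sum_ke^{-\eta\lambda_k}=\infty$ for all small $\eta>0$. Let $k$ be large, and put $N=2^{k-1}$, $T=\tau_k$ and $L_1=H_T(\cdot-x)$.

Conditionally on $Y'$, apply Lemma 4(a) with $a=L_1(Y')$. This verifies the hypothesis of Lemma 5 with $b=cg$ and $p=c_3/w$, for a constant $c_3>0$. Fix a small $\eta\le c_3/2$.

- Suppose that $Np\ge2$. Take $K=\lceil\eta\lambda_k/5\rceil$. Since $\lambda_k=2N/v\le2N/w$, we have $K\le1+\eta N/w\le Np$. Using $vw=g^2$, we obtain
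$$r\ge cg\sqrt{\eta N^2/(vw)}=c\sqrt\eta\,N,\qquad Q\ge e^{-5}e^{-\eta\lambda_k}. \tag{17}$$

- Suppose that $Np<2$, that is, $w>c_3N/2$. Fix $\gamma>0$ such that $g\ge w^{1+\gamma}$ for large $T$. Apply Lemma 4(b) instead, with $s=Aw/N$, where the constant $A$ is large enough that $s\ge s_0$. The set in that lemma lies in $[-RA/N,RA/N]\subset[-\rho,\rho]$. So the hypothesis of Lemma 5 holds with the new values $b=cgs^{-1-\gamma}\ge cA^{-1-\gamma}N$ and $p=cA/N$. For $A$ large, $Np\ge1$. Taking $K=1$ gives $r\ge cN$ and $Q=e^{-5}$.

In both cases $r\ge c2^k$ and $Q\ge e^{-5}e^{-\eta\lambda_k}$. Lemma 6 gives (3).

**The converse in (b).** Assume (4). Some $x$ satisfies $f_Y(x+\mu)>0$, so (P) holds by (a), and $\lambda_k\to\infty$. Suppose that (U) fails. Then $\ln w(\tau_k)$ is not $o(\lambda_k)$. Hence, for every small $\eta>0$,
$$w(\tau_k)\ge e^{\eta\lambda_k}\quad\text{for infinitely many }k.$$
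For these $k$, put $N=2^{k-1}$ and $T=\tau_k$. Take a fixed interval, of length $\rho$ say, on which $f_Y\ge c$. Place in it $M=\lfloor\rho w\rfloor$ disjoint intervals $J_l=[y_l,y_l+1/w)$, and set $L_l(y)=H_T(\mu+y-y_l)$.

By Lemma 4(a), Lemma 5 applies with $b=cg$ and $p=c/w$, and $Np\ge c\lambda_k\to\infty$. For small $\eta$, the choice $K=\lceil\eta\lambda_k/5\rceil$ again gives (17), and now $MQ\ge c$. Conditioning as in Lemma 6, we find that
$$\mathbb P\Big(\max_l|\Im Z_{n_k}([0,\tau_k],y_l-\mu)|\ge c2^k\Big)\ge c$$
for infinitely many $k$. By Lemma 1, this contradicts (4).

**Part (c).** We used $\alpha>1$ only for the regularity of $f_Y$ and in the case $Np<2$. If $T_n=o(n)$, that case does not occur for large $k$. In the converse of (b), the relation $T_n=o(n)$ is supplied by Lemma 7. □

*Proof of Theorem 2.* (a) Let $\eta$ be as in (W); then $\lambda_k\to\infty$. For small $\kappa>0$, apply Lemma 3(b) with (16) and $A=\eta/\kappa$. For large $k$,
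$$\mathbb P\big(Z^*(2^{k+1},\tau_k)>C\sqrt\kappa\,2^k\big)\le C_Ae^{-\eta\lambda_k},$$
where $C$ does not depend on $\kappa$. The Borel–Cantelli lemma and Lemma 1 give (4), also for $\widehat T_n$.

(b) By Lemma 7, we may assume $T_n^\alpha=o(n)$, so that $\lambda_k\to\infty$. We claim that there is $c_4\in(0,1]$, depending only on the error law, such that for large $T$
$$\mathbb P\big(|H_T(\varepsilon+y)-a|\ge c_4g\big)\ge c_4/g\quad\text{for all }y\in[0,1/T]\text{ and }|a|\le C_0g. \tag{18}$$

Put $\xi=T(\varepsilon-\mu)$. Esseen's inequality [15, Chapter 1] bounds the probability that $\varepsilon$ lies in an interval of length $\ell$ by $C\ell\int_{-1/\ell}^{1/\ell}|\phi_\varepsilon|$, which is at most $C\ell^\alpha$. Thus
$$\mathbb P(\xi\in J)\le C|J|^\alpha/g\quad\text{for every interval }J. \tag{19}$$
Take a smooth nonzero function $\omega\ge0$ supported in $[1-\delta,1]$, and let $\hat\omega(u)=\int e^{itu}\omega(t)dt$. By (B1) and (B3),
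$$|\mathbb E\hat\omega(\xi)|=\Big|\int\omega(t)e^{-i\mu Tt}\phi_\varepsilon(Tt)dt\Big|\ge c/g.$$
Since $|\hat\omega(u)|\le C/(1+u^2)$, (19) shows that the event $\{|\xi|>R\}$ contributes at most $C/(Rg)$ to this expectation. Hence $\mathbb P(|\xi|\le R)\ge c_5/g$ for some fixed $R,c_5>0$.

Suppose that (18) fails for every $c_4$. Then there is a sequence of triples $(T,y,a)$ with $T\to\infty$, indexed by $i$, whose $i$th member violates (18) with $c_4=1/i$. By (15), the corresponding entire functions
$$\Phi_i(z):=\{H_T(\mu+z/T)-a\}/g$$
satisfy $|\Phi_i(z)|\le2C_0e^{|z|}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $\Phi$. By Lemma 4(a), $\Phi$ is not identically zero, so it has finitely many zeros in $[-R,R+1]$.

By (19), we can cover these zeros by fixed open intervals whose union contains $\xi+Ty$ with probability at most $c_5/(2g)$. On the rest of $[-R,R+1]$, we have $|\Phi_i|\ge c$ for all large $i$ in the subsequence. Since $H_T(\varepsilon+y)-a=g\,\Phi_i(\xi+Ty)$, this contradicts the choice of the triples. So (18) holds.

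Now put $\eta_i=2\ln(2^{i+6}/c_4)$ for $i\ge1$. As (W) fails, there are disjoint finite sets $\mathcal K_i$ with $\sum_{k\in\mathcal K_i}e^{-\eta_i\lambda_k}\ge1$. We choose their members so large that $\lambda_k\ge1$ and (18) holds for $T=\tau_k$. Let $\ell_i=\min_{k\in\mathcal K_i}1/\tau_k$, and let $X$ have the density
$$f_X:=\sum_{i\ge1}2^{-i}\ell_i^{-1}\mathbf 1_{[x,\,x+\ell_i]}.$$

Let $k\in\mathcal K_i$, $T=\tau_k$ and $N=2^{k-1}$. Then $\mathbb P(0\le X-x\le1/T)\ge2^{-i}$. Conditioning on $X$ and $Y'$ and using (18), we see that Lemma 5 applies to $L_1=H_T(\cdot-x)$ with $b=c_4g$ and $p=c_42^{-i}/g$. Take $K=\lceil\lambda_k\rceil$, so that $Np=c_42^{-i-1}\lambda_k<K\le2\lambda_k$. Then
$$r=Kb\ge c_42^k,\qquad Q\ge(c_42^{-i-6})^{2\lambda_k}=e^{-\eta_i\lambda_k}.$$
Lemma 6 with $\mathcal K=\bigcup_i\mathcal K_i$ gives (3). □

*Proof of Proposition 1.* The function $v$ is eventually increasing. Hence, for large $k$, $1/\lambda_k$ lies within a factor $2$ of $\max\{v(T_n)/n:2^k\le n<2^{k+1}\}$. Part (a) follows by comparison with the series $\sum k^{-s}$.

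In (b), the case $\beta\ge1$ is immediate because $w=1$. Otherwise put $u_k=k$ under (B1) and $u_k=\ln k$ under (B2). We must show that (U) is equivalent to $\lambda_k/u_k\to\infty$. For large $k$, the definitions of $v$ and $w$ give
$$\ln w(\tau_k)\le Cu_k\ \text{ if }\lambda_k\ge1,\qquad \ln w(\tau_k)\ge cu_k\ \text{ if }\lambda_k\le k^2.$$
If $\lambda_k/u_k\to\infty$, the terms of (U) are therefore $O(k^{-2})$. Conversely, (U) implies $\ln w(\tau_k)=o(\lambda_k)$. So $\lambda_k/u_k\to\infty$ along the indices with $\lambda_k\le k^2$, and trivially along the others. □

## 3. Examples

We evaluate the criteria for several error laws. Throughout, $F_X$ is continuous.

**(E1) Laplace errors.** Here $\alpha=2$, (B3) holds and $f_Y>0$ everywhere. For $T_n=n^a$ with $a>0$, the theorem in [18] requires $a<1/7$, while the exact range is $a<1/3$. Uniform strong consistency holds if and only if $T_n^3\ln n=o(n)$. With $T_n=(n/\ln n)^{1/3}$, the estimator converges almost surely at each fixed point, but (4) fails. With $T_n=(n/\ln\ln n)^{1/3}$, it is strongly consistent at no point.

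**(E2) Normal, Cauchy and other symmetric errors satisfying (B2).** For $T_n=(b\ln n)^{1/\beta}$, the theorem in [18] requires $b<1/(6d)$. The exact range, both for convergence at every point and for uniform convergence, is $b\le1/(2d)$. More precisely, write
$$2dT_n^\beta=\ln n+\max(2,1+1/\beta)\ln\ln n-\ln\ln\ln n-s_n.$$
If $s_n=s$ is constant, then $\rho_n\to Ce^{-s}$. Since $v$ is eventually increasing, (4) holds whenever $s_n\to\infty$. If $s_n$ is bounded above, then (3) holds at every $x$ with $f_Y(x+\mu)>0$.

**(E3) Gamma errors with shape $\alpha\le1$.** These are outside the scope of [18]. For $\alpha=1$, the density $f_Y$ is bounded and continuous, and (4) holds if and only if $T_n\ln n=o(n)$. For $\alpha<1$, let $T_n=\kappa_n(n/\ln\ln n)^{1/\alpha}\to\infty$. If $\kappa_n$ is bounded, then (4) holds for every continuous $F_X$. If $\kappa_n\to\infty$, however slowly, then (4) fails for some $X$ having a density.

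**(E4) A skewed stable error.** This example shows that the converse in Theorem 1(a) is false without a phase condition. Let
$$\phi_\varepsilon(t)=\exp\{-|t|-(2i/\pi)\,t\ln|t|\},$$
so that (B2) holds with $d=\beta=1$. For $t\ge2$, we have $e^{itu}m(t)=e^{\Theta(t)}/(\pi t)$, where $\Theta(t)=t+i\{tu+(2/\pi)t\ln t\}$. Since $|\Theta'(t)|\to\infty$ and $\Theta''(t)=O(1/t)$, integration by parts gives $\sup_{S\le T}|h_{[0,S]}(u)|=o(g(T))$ for each fixed $u$.

By (5) and dominated convergence, $\sup_{I\subset[0,T]}\sigma_I^2(x)=o(v(T))$ for each fixed $x$. Thus (13) holds at $x$ for the partitions used in Lemma 3(a). Summing (6) in the same way as (14) gives
$$\mathbb P\big(Z^*(N,T,x)>C\sqrt{Nvz}\big)\le C_Ae^{-Az}$$
for every $A>0$, all large $T$ and $1\le z\le cN$. As in the proof of Theorem 2(a), condition (W) now suffices for strong consistency at every point. In particular, the estimator is strongly consistent at every point when $v(T_n)=n/\ln\ln n$, although (P) fails.
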